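\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\SAMP}{\mathsf{SAMP}}
\newcommand{\EVAL}{\mathsf{EVAL}}
\newcommand{\CEVAL}{\mathsf{CEVAL}}

\title{Tolerant testing with dual oracles: a proof by second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Canonne and Rubinfeld: given samples from a distribution $D$ and queries to its probabilities, deciding whether $D$ is $\eps_1$-close to or $\eps_2$-far from uniform (or from a second distribution) takes $\Theta(1/(\eps_2-\eps_1)^2)$ oracle calls, for thresholds bounded away from $0$ and $1$. The original lower bound combines two random families of instances, Chernoff bounds, and a reduction from the problem of distinguishing biased coins. Ours uses one family and estimates one expectation, by means of two facts:
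\begin{itemize}
\item a sum of $k$ independent fair signs is symmetric and has variance $k$; and
\item the Cauchy--Schwarz inequality.
\end{itemize}
The proof is self-contained and allows queries to the cumulative distribution function. It also gives the optimal lower bounds for estimating entropy and support size.
\end{abstract}

\section{Introduction}
\subsection{Background}
Estimating how far a distribution over $[n]=\{1,\dots,n\}$ is from uniform takes $\Theta(n/\log n)$ samples, even to small constant accuracy \cite{VV}. Costs of this order have prompted the study of stronger kinds of access, surveyed in \cite{Can}. Canonne and Rubinfeld \cite{CR} showed that the dependence on $n$ disappears once the algorithm may also look up probabilities, and they determined the dependence on the accuracy. Their algorithm is an empirical average. Almost all the work lies in the matching lower bound, which is the part we simplify.

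\subsection{The model: dual and cumulative dual oracles}
\begin{definition}[Access models \cite{CR}]
Let $D$ be a distribution over $[n]$. A call to $\SAMP_D$ produces a fresh independent sample from $D$. For $i\in[n]$, put $\EVAL_D(i)=D(i)$ and $\CEVAL_D(i)=D(1)+\dots+D(i)$. An algorithm has \emph{dual access} to $D$ if it may call $\SAMP_D$ and $\EVAL_D$, and \emph{cumulative dual access} if it may call $\SAMP_D$ and $\CEVAL_D$.
\end{definition}
Dual access goes back to \cite{BDKR,GMV}. Each $D(i)$ is a difference of cumulative values, so upper bounds in the first model carry over to the second, with a loss of a factor $2$. Our lower bounds allow all three oracles at once.

\subsection{Motivation and discussion}
The lower bound of \cite{CR} draws two families of distributions from two coins of slightly different bias. Chernoff bounds put the families on opposite sides of the thresholds, except on events that are conditioned away. A simulator then builds the distribution on the fly from coin tosses. This leaves the hardness of telling the coins apart, which is imported as a bound on the distance between binomial distributions \cite{AJ}. Caferov, Kaya, O'Donnell and Say \cite{CKOS} also reduce from biased coins to obtain the optimal lower bound for entropy, using consecutive blocks that withstand cumulative queries. Our instances are variants of the ones in these two papers, and we do not claim the use of blocks as new.

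Behind such bounds is the well-known fact that an approximate majority of $k$ signs is hard to compute with few queries (see \cite{CEG}). One route to it compares two binomial distributions, as above. Another starts from the inequality of O'Donnell and Servedio \cite{OS}: if $S$ is the sum of the signs and $A=\pm1$ is the output of a $q$-query algorithm, then $\E[AS]\le\sqrt q$. Uses of such inequalities for coin and gap problems appear in \cite{Agr,GSTW}. To conclude from it, one needs a further estimate, such as the anticoncentration bound $\E|S|=\Omega(\sqrt k)$.

\subsection{Our results and techniques}
We take the main theorem of \cite{CR} to be its tight bound for tolerant testing of uniformity, identity and closeness (Theorems 6 and 7 and Corollaries 1 and 2 of the arXiv version). It is reproved here as Theorems~\ref{thm:upper} and~\ref{thm:lower}. The original argument treats thresholds near $1/2$. Ours covers the whole range in which the quadratic lower bound is true (Remark~\ref{rem:range}).

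We keep the O'Donnell--Servedio splitting of $S$ into the signs that were read and those that were not, but we \emph{correlate the output with $S|S|$ instead of $S$}. A correct algorithm then has correlation of order $\E S^2$, which is exactly $k$, and the unread signs still cancel by symmetry. We have not seen this step elsewhere. With it, the lower bound needs no tail bound, no anticoncentration bound, and no comparison of binomial distributions or of transcripts. A single family suffices, centered exactly between the two thresholds, and there is no bad event to condition away.

Table~\ref{tab} also lists the bounds that follow as short corollaries. We do not treat the results of \cite{CR} on the entropy of nearly monotone distributions.

\begin{table}[h]\centering\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}\hline
Problem & Dual \cite{CR} & Cumulative dual \cite{CR} & Proved here, both models\\\hline\hline
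Tolerant testing & $\Theta(1/\gamma^2)$ & $O(1/\gamma^2)$ & $\Theta(1/\gamma^2)$\\\hline
Testing & $\Theta(1/\eps)$ & $\Theta(1/\eps)$ & $\Theta(1/\eps)$\\\hline
Entropy to $\pm\Delta$ & $O\big(\frac{\log^2(n/\Delta)}{\Delta^2}\big)$, $\Omega(\log n)$ & $O\big(\frac{\log^2(n/\Delta)}{\Delta^2}\big)$ & $\Theta\big(\frac{\log^2 n}{\Delta^2}\big)$, as in \cite{CKOS}\\\hline
Support size to $\pm\eps n$ & $\Theta(1/\eps^2)$ & $O(1/\eps^2)$ & $\Theta(1/\eps^2)$\\\hline
\end{tabular}
\caption{Query complexities, with $\gamma=\eps_2-\eps_1$. Parameter ranges are given in the statements.}\label{tab}
\end{table}

\subsection{Organization}
Sect.~\ref{sec:prelim} contains the definitions and our one lemma. Sect.~\ref{sec:tolerant} completes the proof of the main theorem. The corollaries are in Sect.~\ref{sec:testing} and Sect.~\ref{sec:entropy}.

\section{Preliminaries}\label{sec:prelim}
We write $\U$ for the uniform distribution over $[n]$ and $\log$ for the binary logarithm. The total variation distance is
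\[
\dtv(D_1,D_2)=\frac12\sum_i|D_1(i)-D_2(i)|=\sum_i\max\{D_1(i)-D_2(i),0\}.
\]
Algorithms may be randomized and adaptive. Their query complexity is the worst-case number of oracle calls, samples included.

\begin{definition}
Let $0\le\eps_1<\eps_2\le1$. An \emph{$(\eps_1,\eps_2)$-tester for closeness} has oracle access to $D_1$ and $D_2$. With probability at least $2/3$, it accepts when $\dtv(D_1,D_2)\le\eps_1$ and rejects when $\dtv(D_1,D_2)\ge\eps_2$. In \emph{identity} testing one of the two distributions is given explicitly, and in \emph{uniformity} testing that distribution is $\U$.
\end{definition}
It suffices to prove upper bounds for closeness and lower bounds for uniformity. Throughout, we set
\[
\gamma=\eps_2-\eps_1,\qquad \mu=\frac{\eps_1+\eps_2}{2},\qquad \eta=\min\{\mu,1-\mu\},
\]
so that $\gamma/2\le\eta\le1/2$.

\begin{lemma}\label{lem}
Suppose an algorithm reads at most $q$ coordinates of $x\in\{-1,1\}^k$ and outputs $A\in\{-1,1\}$. Let $S=x_1+\dots+x_k$. If $\Pr[A=\operatorname{sign}S]\ge2/3$ for every $x$ with $|S|\ge\sqrt k/4$, then $q\ge k/64$.
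\end{lemma}
\begin{proof}
Draw $x$ uniformly. We show that
\begin{equation}\label{eq:main}
\frac k4\;\le\;\E\big[A\,S|S|\big]\;\le\;2\sqrt{qk},
\end{equation}
which gives the claim.

\paragraph{First inequality} Every $x$ satisfies
\[
\E[A\mid x]\,S|S|\;\ge\;\frac{S^2}{3}-\frac{k}{12}.
\]
Indeed, if $S^2\ge k/16$, the left side is at least $S^2/3$ by hypothesis. Otherwise it is at least $-S^2\ge S^2/3-k/12$. Now average over $x$, using $\E S^2=k$.

\paragraph{Second inequality} We may assume that $q\le k$ and that exactly $q$ distinct coordinates are read. Write $S=R+V$, where $R$ is the sum of the coordinates read. Given the algorithm's randomness and the values read so far, the unread coordinates are independent fair signs. Hence $\E R^2=q$. Likewise, given the entire run, which determines $A$, the variable $V$ is a sum of $k-q$ independent fair signs. Thus $\E V^2\le k$, and $\E[A\,V|V|]=0$ by symmetry. Since $S|S|-V|V|=R|S|+V(|S|-|V|)$, the triangle and Cauchy--Schwarz inequalities give
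\[
\E\big[A\,S|S|\big]=\E\big[A\,(S|S|-V|V|)\big]\le\E|RS|+\E|RV|\le2\sqrt{qk}.\qedhere
\]
\end{proof}

\section{Uniformity and identity of distributions}
\subsection{Tolerant testing}\label{sec:tolerant}
We start with the algorithm, whose estimator is that of \cite{CR}. Here too a variance computation is enough.

\begin{theorem}\label{thm:upper}
With dual access, $(\eps_1,\eps_2)$-testing of closeness, identity or uniformity takes $O(\eta/\gamma^2)$ queries, and in particular $O(1/(\eps_2-\eps_1)^2)$. This holds even if the answers of $\EVAL$ are correct only within a factor $1+\gamma/8$.
\end{theorem}
\begin{proof}
Draw $i\sim D_1$ and compute $X=1-\min\{1,D_2(i)/D_1(i)\}$. Then $X\in[0,1]$, and its mean is $d=\dtv(D_1,D_2)$. The tester takes the average $\bar X$ of $m=\lceil96\eta/\gamma^2\rceil$ independent copies, and accepts if and only if $\bar X\le\mu$.

Under the promise, $\delta=|d-\mu|$ is at least $\gamma/2$. Also $\operatorname{Var}X\le d(1-d)\le\min\{d,1-d\}\le\eta+\delta$. By Chebyshev's inequality and $\gamma\le2\eta$,
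\[
\Pr\Big[|\bar X-d|\ge\frac\delta2\Big]\le\frac{4(\eta+\delta)}{m\delta^2}\le\frac1m\Big(\frac{16\eta}{\gamma^2}+\frac8\gamma\Big)\le\frac{32\eta}{m\gamma^2}\le\frac13.
\]
Noise moves each copy of $X$ by at most $1-(1+\gamma/8)^{-2}\le\gamma/4\le\delta/2$. So with probability at least $2/3$, the computed average lies strictly on the same side of $\mu$ as $d$.
\end{proof}

\subsubsection{Lower bound}
\begin{theorem}\label{thm:lower}
Let $0\le\eps_1<\eps_2\le1$ and $n\ge1/\gamma^2$. In either access model, every $(\eps_1,\eps_2)$-tester for uniformity has query complexity
\[
q\;\ge\;\frac1{64}\left\lfloor\frac{\eta^2}{16(\eps_2-\eps_1)^2}\right\rfloor.
\]
\end{theorem}
\begin{proof}
We store $k$ signs in a distribution, so that an oracle call involves only one sign and the distance to $\U$ is an affine function of their sum.

\paragraph{Construction} For $1\le k\le n/2$, fix disjoint intervals $I_1,\dots,I_k\subseteq[n]$ of length $b=\lfloor n/k\rfloor$. Given $w_1,\dots,w_k\in[0,(b-1)/n]$, obtain $D_w$ from $\U$ as follows: in each $I_j$, move mass $w_j$ to the first point, taking it evenly from the other $b-1$ points. Note that $(b-1)/n\ge1/k-2/n$, and that
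\begin{equation}\label{eq:dist}
\dtv(D_w,\U)=w_1+\dots+w_k.
\end{equation}
No mass enters or leaves an interval, so \emph{each oracle call can be answered by reading at most one $w_j$}. Indeed, $\EVAL(i)$ and $\CEVAL(i)$ depend only on $w_j$ if $i\in I_j$, and do not depend on $w$ if $i$ is in no interval. For $\SAMP$, draw $i\sim\U$. If $i$ lies in some $I_j$, read $w_j$ and redraw $i$ from $D_w$ conditioned on $I_j$. Then return $i$.

\paragraph{Reduction} Let $k=\lfloor\eta^2/(16\gamma^2)\rfloor$, which we may assume is positive. From $n\ge1/\gamma^2$ we get $2k/n\le\eta/2$. For $x\in\{-1,1\}^k$, put
\[
w_j=\frac{\mu+\eta x_j/2}{k}.
\]
These values are admissible, since $0\le w_j\le(1-\eta/2)/k\le1/k-2/n$. By \eqref{eq:dist},
\[
\dtv(D_w,\U)=\mu+\frac{\eta S}{2k},\qquad\text{where } S=x_1+\dots+x_k.
\]
Our choice of $k$ ensures $\eta/(8\sqrt k)\ge\gamma/2$. Hence the distance is at least $\eps_2$ when $S\ge\sqrt k/4$, and at most $\eps_1$ when $S\le-\sqrt k/4$. Run the tester on $D_w$, and output $1$ if it rejects and $-1$ if it accepts. This algorithm reads at most $q$ coordinates of $x$ and satisfies the hypothesis of Lemma~\ref{lem}, so $q\ge k/64$.
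\end{proof}

\begin{remark}\label{rem:range}
For $\gamma\le\eta/4$, Theorem~\ref{thm:lower} gives $q\ge\eta^2/(2048\gamma^2)$. For larger $\gamma$ this inequality asks for just one query, which is needed whenever an $\eps_2$-far distribution exists. The complexity is therefore $\Theta(1/(\eps_2-\eps_1)^2)$ when the thresholds are bounded away from $0$ and $1$ and $n\ge1/\gamma^2$. Both conditions are necessary up to constants. A lower bound of $\Omega(1/\gamma^2)$ forces $\eta=\Omega(1)$ by Theorem~\ref{thm:upper}, and it forces $n=\Omega(1/\gamma^2)$ because $n$ evaluations determine $D$.
\end{remark}

\subsection{Testing without tolerance}\label{sec:testing}
We next recover the bounds for $\eps_1=0$. The upper bound is due to \cite{RS,CRS}. The lower bound, and its idea of hiding one perturbed interval, are from \cite{CR}.

\begin{corollary}
Let $0<\eps\le1/3$ and $n\ge1/\eps$. In either model, $(0,\eps)$-testing of closeness, identity or uniformity has query complexity $\Theta(1/\eps)$.
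\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $\gamma=\eps$ and $\eta=\eps/2$. For the lower bound, take $k=\lfloor1/(3\eps)\rfloor$ in the construction, so that $1/k-2/n\ge\eps$. When a $q$-query tester is simulated on $w=0$, some $w_j$ is read with probability at most $q/k$. Setting this $w_j$ to $\eps$ thus changes the acceptance probability by at most $q/k$. It also makes the distance to $\U$ equal to $\eps$, so $q/k\ge1/3$.
\end{proof}

\section{Entropy and support size}\label{sec:entropy}
In this section we use the construction with $w_j=0$ if $x_j=-1$ and $w_j=(b-1)/n$ if $x_j=1$. Exactly $(k+S)/2$ intervals then collapse to their first point. Writing $H$ for the entropy,
\[
H(D_w)=\log n-\frac{b\log b}{n}\cdot\frac{k+S}{2},\qquad
|\operatorname{supp}D_w|=n-(b-1)\cdot\frac{k+S}{2}.
\]
Both quantities have the form $a-cS/2$ with $a$ and $c>0$ known. An estimate with error less than $c\sqrt k/8$, compared with $a$, gives the sign of $S$ whenever $|S|\ge\sqrt k/4$. By Lemma~\ref{lem}, producing such an estimate with probability $2/3$ takes at least $k/64$ queries.

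\subsection{Additive estimation of entropy}
The lower bound below is due to \cite{CKOS}, and the variance analysis of the estimator follows the approach of \cite{BDKR}.

\begin{corollary}
Let $n\ge16$ and $0<\Delta\le\log n$. In either model, $O(\log^2n/\Delta^2)$ queries suffice to estimate $H(D)$ to $\pm\Delta$. If $n^{-1/4}\le65\Delta/\log n\le1$, then $\Omega(\log^2n/\Delta^2)$ queries are necessary.
\end{corollary}
\begin{proof}
For $i\sim D$, the variable $X=\ln(1/D(i))$ has mean $H(D)\ln2$. Since $\ln y\le\sqrt y$, we have $0\le X\le\ln n+(nD(i))^{-1/2}$, and so $\E X^2\le2\ln^2n+2$. Chebyshev's inequality gives the upper bound.

For the lower bound, let $k=\lfloor\log^2n/(65\Delta)^2\rfloor$. Then $1\le k\le\sqrt n$, so $b\ge n/(2k)\ge n^{1/4}$. With $c=(b\log b)/n$, we get $c\sqrt k/8\ge\log n/(64\sqrt k)>\Delta$.
\end{proof}

\subsection{Additive estimation of support size}
\begin{corollary}
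Suppose every nonzero probability of $D$ is at least $1/n$, and let $0<\eps\le1$. In either model, $O(1/\eps^2)$ queries suffice to estimate $|\operatorname{supp}D|$ to $\pm\eps n$. If $\eps\le1/17$ and $n\ge1/\eps^2$, then $\Omega(1/\eps^2)$ queries are necessary.
\end{corollary}
\begin{proof}
As in \cite{CR}, use $1/(nD(i))$ for $i\sim D$. It lies in $[0,1]$ and has mean $|\operatorname{supp}D|/n$, so Chebyshev's inequality gives the upper bound.

For the lower bound, the distributions $D_w$ above satisfy the promise. Let $k=\lfloor1/(17\eps)^2\rfloor$. Then $1\le k\le n/4$, so $c=b-1\ge n/(2k)$ and $c\sqrt k/8\ge n/(16\sqrt k)>\eps n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AJ} J.~A. Adell and P.~Jodr\'a. Exact Kolmogorov and total variation distances between some familiar discrete distributions. \emph{J. Inequal. Appl.}, 2006.
\bibitem{Agr} R.~Agrawal. Coin theorems and the Fourier expansion. arXiv:1906.03743, 2019.
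\bibitem{BDKR} T.~Batu, S.~Dasgupta, R.~Kumar, and R.~Rubinfeld. The complexity of approximating the entropy. \emph{SIAM J. Comput.}, 35(1), 2005.
\bibitem{CKOS} C.~Caferov, B.~Kaya, R.~O'Donnell, and A.~C.~C. Say. Optimal bounds for estimating entropy with PMF queries. In \emph{MFCS}, 2015.
\bibitem{CEG} R.~Canetti, G.~Even, and O.~Goldreich. Lower bounds for sampling algorithms for estimating the average. \emph{Inform. Process. Lett.}, 53(1), 1995.
\bibitem{Can} C.~L. Canonne. A survey on distribution testing: Your data is big. But is it blue? \emph{Theory of Computing, Graduate Surveys}, 9, 2020.
\bibitem{CRS} C.~L. Canonne, D.~Ron, and R.~A. Servedio. Testing probability distributions using conditional samples. \emph{SIAM J. Comput.}, 44(3), 2015. arXiv:1211.2664.
\bibitem{CR} C.~L. Canonne and R.~Rubinfeld. Testing probability distributions underlying aggregated data. In \emph{ICALP}, pages 283--295, 2014. arXiv:1402.3835.
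\bibitem{GSTW} U.~Girish, M.~Sinha, A.~Tal, and K.~Wu. Fourier growth of communication protocols for XOR functions. arXiv:2307.13926, 2023.
\bibitem{GMV} S.~Guha, A.~McGregor, and S.~Venkatasubramanian. Streaming and sublinear approximation of entropy and information distances. In \emph{SODA}, 2006.
\bibitem{OS} R.~O'Donnell and R.~A. Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.}, 37(3), 2007.
\bibitem{RS} R.~Rubinfeld and R.~A. Servedio. Testing monotone high-dimensional distributions. \emph{Random Structures \& Algorithms}, 34(1), 2009.
\bibitem{VV} G.~Valiant and P.~Valiant. The power of linear estimators. In \emph{FOCS}, 2011.
\end{thebibliography}
\end{document}
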